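\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[1]
\title{Uniform Improvement of an Invariant Sparse Power Benchmark\\
and a Threshold at Six Paired Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For paired Gaussian data with unknown diagonal covariance,
\citet{wang2026} measures efficiency against the scale-invariant maximin
test for one nonzero mean among $q$ coordinates. We ask how much power can
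be added to this benchmark without losing any elsewhere. Fix the number
$N\ge2$ of pairs and the level $\alpha$. Let the minimum standardized
amplitude $a_0$ be large, with $a_0^{\max(N-1,4)}/q$ below a small constant.
We construct a test of exact size that is strictly more powerful than the
benchmark at every alternative in its class, for every diagonal covariance.
Suppose also that $q\to\infty$ and $a_0-\sqrt{2\kappa\log q}\to\infty$ for a
fixed $\kappa\ge1$. Over covariances with condition number at most $\kappa$,
the best worst-case power of a dominating test tends to one if $N\ge6$, even
when the benchmark's power tends to $\alpha$. It stays away from both
$\alpha$ and one if $N=5$, and exceeds $\alpha$ by order $a_0^{(N-5)/2}$ if
$N\le4$. Bounds of matching order also describe the trade-off when a
fraction of the benchmark's excess power may be lost. In contrast, the
maximum-coordinate rule has no uniform improvement. The results concern
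ideal calibration, and the constants are not evaluated numerically.
\end{abstract}

\section{Introduction}

The methylation data analysed by \citet{ignatiadis2023} contain 439,918
probes, each with four residual degrees of freedom. Under the same
multiplicity adjustment, ordinary $t$ tests give one discovery, while a
method that pools information about the variances gives 969. Such gains
depend on the variances being related. A test built from $t$ statistics
alone has the same power whatever the variances are.

This contrast leads to a question about efficiency benchmarks.
\citet{wang2026} considers $N$ paired differences with one active
coordinate among $q$, and identifies the likelihood-ratio (LR) test that is
maximin among scale-invariant tests. Quadratic, maximum and learned-direction
rules are then assessed by their distance from it. The Hunt--Stein theorem
shows that dropping invariance cannot raise the minimum power over all
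variances \citep[Section~8.5]{lehmann2005}. Can a test nevertheless have
much higher power when the variances are comparable, while giving up
nothing at any other alternative?

Existing methods use information across variances in several ways.
\citet{smyth2004} moderates the variance estimates, and \citet{cui2005}
shrink their logarithms. Under the null, a coordinate's total sum of squares
is independent of its $t$ statistic. \citet{kropf2002} use this fact to
order hypotheses, \citet{westfall2004} to weight them, and
\citet{bourgon2010} to filter them. Our screening step uses the same idea.
These methods do not guarantee the power of the invariant test at every
variance configuration. \citet{lockhart2016} shows that invariant tests can
be inefficient with many parameters, by comparison with tests aimed at a
specified alternative.

Uniform improvement is a question of admissibility, and here the log
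variances form a translation parameter. \citet{lehmann1953} and
\citet{brownfox1974} give admissibility results for best invariant tests in
low dimension. \citet{portnoy1971} give an inadmissible best invariant test
in dimension at least three, a counterpart of the estimation result of
\citet{stein1956a}. That is the closest precedent for our first theorem.
These results concern the existence of an improvement. Maximizing a local
gain under a global constraint follows \citet{hodges1952} and
\citet{bickel1983}, and our upper bound is in the spirit of the constrained
risk inequality of \citet{brownlow1996}.

Our main contribution is the order of the largest possible improvement. We
fix $N$ and let $a_0$ range from the $\sqrt{\log q}$ scale to a small
multiple of $q^{1/\max(N-1,4)}$. With six or more pairs, a test that
strictly dominates the benchmark at every alternative has power tending to
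one under bounded variance ratios. The improvement can thus approach
$1-\alpha$, the largest conceivable amount. With five or fewer pairs, no
dominating test can do this. We know of no earlier result that determines
this gain or locates the threshold.

Section~\ref{sec:model} defines the comparison classes.
Section~\ref{sec:cal} constructs the tests, Section~\ref{sec:power} states
their power properties and the matching upper bounds, and
Section~\ref{sec:disc} discusses their scope. The appendices contain the
proofs.

\section{Model and comparison classes}
\label{sec:model}

Let $\bm Z_1,\ldots,\bm Z_N$ be independent $N_q(\bm\delta,\bm\Sigma)$
paired differences, where $N\ge2$ and
$\bm\Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_q^2)$ is unknown and
positive definite. We test $\bm\delta=\bm0$ at a fixed level
$0<\alpha<1$. Put $r=N-1$ and
\[
 \bm\theta=\sqrt N\,\bm\Sigma^{-1/2}\bm\delta,\qquad
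 \Theta_{a_0}=\{\pm a\bm e_j:1\le j\le q,\ a\ge a_0\}.
\]
We omit the null coordinates outside the supplied set of \citet{wang2026}.
Our tests ignore them, and our upper bounds hold with their variances fixed.
Tests take values in $[0,1]$, and $\pi_\psi(\bm\theta,\bm\Sigma)$ denotes
the rejection probability of $\psi$.

Define
\[
 W_j=\sqrt N\,\overline Z_j,\qquad T_j=\sum_{i=1}^NZ_{ij}^2,\qquad
 X_j=W_j^2/T_j.
\]
Thus $X_j$ increases with the squared $t$ statistic. Under the null, the
$X_j$ are independent $\operatorname{Beta}(1/2,r/2)$ variables, independent
of $\bm T=(T_1,\ldots,T_q)$. Write $\E_a$ for expectation in one coordinate
with $|\theta_j|=a$. The LR of $X_j$ at amplitude $a_0$ is
$G(x)=e^{-a_0^2/2}\,{}_1F_1(N/2;1/2;a_0^2x/2)$. Put
\begin{equation}\label{eq:score}
 u=\frac{G}{G(1)},\qquad u_k=u^k-\E_0u^k,\qquad
 \eps=(q\Var_0u)^{-1/2},\qquad S=\eps\sum_{j=1}^qu_1(X_j).
\end{equation}
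The benchmark of \citet[Theorem~4.1]{wang2026} is $\psi_*=\ind\{S>z\}$,
where $z$ gives size $\alpha$. Its power $\pi_*(\bm\theta)$ does not depend
on $\bm\Sigma$.

We consider designs with
\begin{equation}\label{eq:range}
 a_0\ge A,\qquad a_0^{\max(r,4)}\le c_0q,
\end{equation}
where the large constant $A$ and the small constant $c_0>0$ depend only on
$N$ and $\alpha$. In this range, uniformly over $\Theta_{a_0}$,
\begin{equation}\label{eq:excess}
 \pi_*(\bm\theta)-\alpha\asymp\eps\asymp(a_0^r/q)^{1/2};
\end{equation}
see Lemma~\ref{lem:density}. For $N\ge5$, condition \eqref{eq:range}
therefore includes designs in which the benchmark's power stays above
$\alpha$ by a fixed amount.

For $0\le\ell\le1$, let $\mathcal D_\ell$ consist of all tests, invariant or
not, such that for every positive diagonal $\bm\Sigma$,
\begin{equation}\label{eq:class}
 \pi_\psi(\bm0,\bm\Sigma)\le\alpha,\qquad
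 \pi_\psi(\bm\theta,\bm\Sigma)-\alpha
 \ge(1-\ell)\{\pi_*(\bm\theta)-\alpha\}
 \quad(\bm\theta\in\Theta_{a_0}).
\end{equation}
The tests in $\mathcal D_0$ lose no power anywhere. Let $\mathcal C_\kappa$
contain the matrices with $\max_j\sigma_j^2\le\kappa\min_j\sigma_j^2$. Our
target is
\begin{equation}\label{eq:target}
 \Gamma_\ell=\sup_{\psi\in\mathcal D_\ell}\
 \inf_{\bm\Sigma\in\mathcal C_\kappa}\
 \inf_{\bm\theta\in\Theta_{a_0}}\pi_\psi(\bm\theta,\bm\Sigma).
\end{equation}
Only the gain is assessed on $\mathcal C_\kappa$. The constraints
\eqref{eq:class} apply to arbitrarily unequal variances.

\section{Finite-sample calibration}
\label{sec:cal}

We combine two tests. The first gains a small amount at every alternative.
The second gains much more at some alternatives, at a small cost elsewhere.

\subsection{A shrinkage test}

Put $y_k=\log T_k$. Let $\widehat y$ and $\rho^2-1$ be the mean and variance,
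both with divisor $q-1$, of the $q-1$ smallest $y_k$. With
$F(t)=2+\tanh t$ and $c_*=(r/6)(2/3)^{r/2}$, define
\begin{equation}\label{eq:weights}
 t_k=\frac{y_k-\widehat y}{\rho},\qquad
 \gamma_k=\frac{\eta F(t_k)}{a_0^2\rho},\qquad
 \lambda_k=\frac{\eta c_*F'(t_k)}{a_0^4\rho^2},\qquad
 w_k=\gamma_k(u_2-bu_1)-\lambda_ku_1.
\end{equation}
Here $\eta>0$ is a small constant. The number $b$, given in \eqref{eq:b},
depends only on the design and is close to $(2/3)^{r/2}$. Split the
coordinates into fixed sets $J_1,J_2$ whose sizes differ by at most one, and
put
\begin{equation}\label{eq:psi1}
 \psi_1=\frac12\sum_{i=1}^2
 \ind\Bigl\{S+2\eps\sum_{k\in J_i}w_k(X_k)>z+d\Bigr\}.
\end{equation}
The cutoff $d=d(\bm T)$ is the smallest number for which the null mean of
\eqref{eq:psi1}, with the $w_k$ held fixed, equals $\alpha$.

The terms $\gamma_k$ exploit the dependence between $X_k$ and $T_k$ at an
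active coordinate. The terms $\lambda_k$ share the resulting gain equally,
so that a coordinate with an extreme variance also benefits.

\subsection{A screening test}

Choose $x_0$ with $p_0=\Pr_0(X>x_0)<\alpha$, and choose
$\tau\in(0,1]\cup\{\infty\}$. With the convention $\infty\cdot0=0$, let
\[
 \psi^{(k)}=\ind\{S+\tau\ind(X_k>x_0)>z+d'\},
\]
where $d'$ is the smallest nonnegative number giving size $\alpha$. Let
$\widehat k$ index the largest $T_k$. For $D\ge1$ and $0<\omega<1$, put
\begin{equation}\label{eq:psi2}
 \psi_2=\psi_*+\min\{1,D/\rho^2\}\,(\psi^{(\widehat k)}-\psi_*),
 \qquad \psi=\omega\psi_1+(1-\omega)\psi_2.
\end{equation}
Since the $X_j$ are independent of $\bm T$ under the null, $\psi_1$,
$\psi_2$ and $\psi$ all have conditional size $\alpha$ given $\bm T$. Their
size is therefore exactly $\alpha$ for every $\bm\Sigma$.

\section{Power and efficiency}
\label{sec:power}

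\subsection{Inadmissibility of the benchmark}

\begin{theorem}[Strict improvement at every alternative]\label{thm:dom}
Fix $N\ge2$ and $0<\alpha<1$. There are constants $A,c_0,\eta,c>0$,
depending only on $N$ and $\alpha$, such that under \eqref{eq:range},
\begin{equation}\label{eq:dom}
 \pi_{\psi_1}(\bm\theta,\bm\Sigma)-\pi_*(\bm\theta)
 \ge c\,\eps a_0^{-4}\,\E_{\bm\theta,\bm\Sigma}\,\rho^{-2}>0
\end{equation}
for every $\bm\theta\in\Theta_{a_0}$ and every positive diagonal
$\bm\Sigma$.
\end{theorem}

This inequality holds at finite $q$. It requires no averaging over the
active coordinate, its amplitude or the variances. The lower bound vanishes
as the variances spread apart, as the Hunt--Stein theorem requires.

\subsection{The largest attainable gain}

\begin{theorem}[The trade-off between gain and loss]\label{thm:front}
Fix $N\ge2$, $0<\alpha<1$ and $\kappa\ge1$. Consider designs satisfying
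\eqref{eq:range}, with $q\to\infty$ and
$a_0-\sqrt{2\kappa\log q}\to\infty$. For any sequence $\ell\in[0,1]$, put
\[
 H=a_0^{N-5}+\ell\,a_0^{N-1}.
\]
There are $c,C>0$, depending only on $N,\alpha,\kappa$, such that eventually
\begin{equation}\label{eq:front}
 c\min\{1,\sqrt H\}\le\Gamma_\ell-\alpha\le C\min\{1,\sqrt H\}.
\end{equation}
Moreover, $\Gamma_\ell\to1$ if and only if $H\to\infty$. Tests of the form
\eqref{eq:psi2} attain the lower bounds. The upper bounds remain valid if
$\mathcal C_\kappa$ in \eqref{eq:target} is replaced by any single positive
diagonal matrix.
\end{theorem}

\begin{corollary}[A threshold at six pairs]\label{cor:six}
Under the assumptions of Theorem~\ref{thm:front}:
\begin{enumerate}
\item If $N\ge6$, there are tests of exact size $\alpha$, not depending on
$\kappa$, that eventually are strictly more powerful than $\psi_*$ at every
$\bm\theta\in\Theta_{a_0}$ and every $\bm\Sigma$, and whose power tends to
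one uniformly on $\Theta_{a_0}\times\mathcal C_\kappa$.
\item If $N=5$, then $\alpha<\liminf\Gamma_0\le\limsup\Gamma_0<1$.
\item If $2\le N\le4$, then $\Gamma_0-\alpha\asymp a_0^{(N-5)/2}\to0$.
\end{enumerate}
\end{corollary}

By \eqref{eq:excess}, the benchmark's power tends to $\alpha$ whenever
$a_0=o(q^{1/r})$. For $N\ge6$ and equal variances, its improvement needs
only $a_0-\sqrt{2\log q}\to\infty$. This is the classical condition for
consistent detection with known variances \citep{ingster2003}.

The threshold comes from two exponents. Shrinkage increases the benchmark's
excess power by a fraction of order $a_0^{-4}$, and the upper-bound proof
shows that no larger fraction can be recovered. A $t$ test that reliably
detects amplitude $a_0$ in the screened coordinate needs a level much larger
than $a_0^{-r}$. It costs the same fraction of the excess power when the
screened coordinate is inactive. The gain covers this cost exactly when
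$r>4$.

\subsection{Comparison with the maximum rule}

Let $\psi_{\max}=\ind\{\max_jX_j>x_*\}$ have size $\alpha$.
\citet{wang2026} shows that it is close to the benchmark in several designs.
The two rules nevertheless differ in whether they can be improved.

\begin{proposition}[Admissibility on the sparse class]\label{prop:max}
Let $N\ge2$, $q\ge1$ and $a_0>0$. If a level-$\alpha$ test is at least as
powerful as $\psi_{\max}$ for every $\bm\theta\in\Theta_{a_0}$ and every
positive diagonal $\bm\Sigma$, then it equals $\psi_{\max}$ almost
everywhere.
\end{proposition}

This is an application of the half-space argument of \citet{birnbaum1955}
and \citet{stein1956b}. We include it for comparison.

\section{Discussion}
\label{sec:disc}

The invariant benchmark is the correct value for minimum power over all
diagonal covariances. It is a poor description of what can be attained
without risk when the variances are comparable. In the range of
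Theorem~\ref{thm:front}, six pairs suffice to keep its entire power function
as a guarantee and to obtain power tending to one on $\mathcal C_\kappa$.

The threshold concerns exact dominance, which is sensitive to small power
differences. Theorem~\ref{thm:front} measures that sensitivity. With
$N\le5$, power tending to one becomes possible precisely when
$\ell a_0^{N-1}\to\infty$, so a vanishing fractional loss is enough.

The constants in \eqref{eq:range} have not been evaluated, and we make no
claim about the designs with $q=5$ or $10$ tabulated by \citet{wang2026}.
The theorems use ideal cutoffs and do not address finite reference banks or
correlated coordinates. Amplitudes above the range \eqref{eq:range}, and the
exact limiting power at $N=5$, remain open.

\appendix
\section{Expansions around the benchmark}

Constants depend only on $N$ and $\alpha$ unless stated otherwise. Except in
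Section~\ref{app:lower}, limits refer to sequences with $a_0\to\infty$ and
$a_0^{\max(r,4)}/q\to0$. A bound with fixed constants that holds eventually
along every such sequence holds throughout \eqref{eq:range}, after
increasing $A$ and decreasing $c_0$. We make finitely many such adjustments.
Write $\varphi$ for the standard normal density, $z_\alpha$ for its upper
$\alpha$ quantile, and $\varphi_0=\varphi(z_\alpha)$.

\subsection{One coordinate}

At amplitude $a$, put $R=T/\sigma^2$. We use the representation
\[
 R=(a+\zeta)^2+V,\qquad 1-X=V/R,
\]
with independent $\zeta\sim N(0,1)$ and $V\sim\chi_r^2$. The density of
$(X,R)$ relative to its null law is
\begin{equation}\label{eq:cosh}
 e^{-a^2/2}\cosh(a\sqrt{XR}).
\end{equation}
Equivalently, given $K\sim\operatorname{Poisson}(a^2/2)$, the variables
$X\sim\operatorname{Beta}(K+1/2,r/2)$ and $R\sim\chi^2_{N+2K}$ are
independent.

\begin{lemma}\label{lem:one}
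Let $a\ge a_0$, with $a_0$ large.
\begin{enumerate}
\item[(a)] The function $u$ is increasing and convex, with
$u(x)\le e^{-a_0^2(1-x)/2}$ and $u'\ge e^{-a_0^2}$. On $[1/2,1]$,
$u'\le Ca_0^2u$. Also
$\E_0u=1/G(1)\asymp\Var_0u\asymp a_0^{-r}$.
\item[(b)] If $a/a_0\to t\in[1,\infty]$, then $u(X)\to e^{-V/(2t^2)}$ in
probability, and $\E_au^k\to(1+k/t^2)^{-r/2}$.
\item[(c)] For bounded $M$,
\[
 a\,\partial_a\E_aM(X)=\E_a\{M(X)(R-N-a^2)\}=\E_a\{M(X)\Omega\},
\]
where $\Omega$ does not depend on $M$ and $\E_a\Omega^2\le C$. If
$a/a_0\to1$, then $a\,\partial_a\E_au^k\to rk(1+k)^{-r/2-1}$.
\item[(d)] Put $\Delta=\log\{R/(N+a^2)\}$ and $\Delta_1=e^\Delta-1$. For
each fixed $k$, their $k$th absolute moments are $O(a^{-k})$. Moreover,
$a\Delta\to2\zeta$ and $a^2(\Delta_1-\Delta)\to2\zeta^2$ in $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda(y)=\E|y+\zeta|^r$. Integrating \eqref{eq:cosh} over
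$R\sim\chi_N^2$ and completing the square gives
\[
 G(x)=e^{-a_0^2(1-x)/2}\Lambda(a_0\sqrt x)/\Lambda(0).
\]
For $y\ge0$ we have $0\le\Lambda'(y)\le C\Lambda(y)$, and
$\Lambda(y)\sim y^r$ as $y\to\infty$. These facts give (b), the order of
$G(1)$, and the upper bounds in (a). They also give
$u'\ge a_0^2u(0)/2\ge e^{-a_0^2}$. Convexity follows from the positive power
series of $G$. The variance estimate follows from
$\E_0u^2=\E_0u\,\E_{a_0}u$ and (b).

For (c), put $\nu_k=\E\{M(X)\mid K=k\}$. Differentiating the Poisson weights
gives
\[
 a\,\partial_a\E_aM=\E\{(2K-a^2)\nu_K\}=a^2\E(\nu_{K+1}-\nu_K).
\]
The first identity follows because $\E(R\mid K,X)=N+2K$. Increasing $K$ by
one multiplies the Beta density by $X/\E(X\mid K)$. Hence the second
identity holds with
\[
 \Omega=\frac{a^2}{1+2K}\{r-(N+2K)(1-X)\}.
\]
The conditional second moment of $(N+2K)(1-X)$ is at most $r(r+2)$, and
$\E\{a^4/(1+2K)^2\}\le8$. This bounds $\E_a\Omega^2$. If $a/a_0\to1$, then
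$(u(X),\Omega)$ converges in law to $(e^{-V/2},r-V)$. Uniform integrability
gives the limit $\E\{e^{-kV/2}(r-V)\}=rk(1+k)^{-r/2-1}$.

For (d), use $\Delta_1=(2a\zeta+\zeta^2+V-N)/(N+a^2)$. If $|\zeta|\le a/2$,
then $|\Delta|\le C|\Delta_1|$. The complementary event has probability at
most $2e^{-a^2/8}$, and always
$|\Delta|\le|\Delta_1|+|\log V|+\log(N+a^2)$. This proves the moment bounds.
The limits follow from Taylor expansion and
$0\le\Delta_1-\Delta\le\Delta^2+\Delta_1^2$.
\end{proof}

\subsection{Smoothness of the null sum}

Let $f_n$ be the null density of $\eps\sum_{j\le n}u_1(X_j)$.

\begin{lemma}\label{lem:density}
For $q/4\le n\le q$, the function $f_n$ and its first three derivatives are
uniformly bounded. If $n/q\to1$, they converge uniformly to those of
$\varphi$. Consequently $z\to z_\alpha$, the densities $f_{q-1}$ and $f_q$
are bounded away from zero on $[z-2,z+2]$, and
\begin{equation}\label{eq:bench}
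 \E_0(\psi_*\mid X_j=x)=\alpha+\eps\{\varphi_0u_1(x)+o(1)\}
\end{equation}
uniformly in $x$. In particular, \eqref{eq:excess} holds.
\end{lemma}

\begin{proof}
Let $\chi$ be the null characteristic function of $u(X)$. Since $0<u\le1$,
symmetrization gives $1-|\chi(t)|^2\ge\tfrac23t^2\Var_0u$ for $|t|\le1$.
Thus $|\chi(\eps s)|^n\le e^{-s^2/12}$ for $|s|\le1/\eps$.

Put $r_2=\max(r,2)$. If $u(x)\in[e^{-a_0^2/4},1/2]$, then
$1/2\le x\le1-a_0^{-2}$. If $u(x)\in[1/4,1/2]$, then $1-x\asymp a_0^{-2}$.
Dividing the Beta density by $u'\le Ca_0^2u$ shows that the density of
$u(X)$ at $v$ is at least
\[
 ca_0^{-r}\quad\text{on }[1/4,1/2],\qquad
 ca_0^{-r_2}/v\quad\text{on }[e^{-a_0^2/4},1/2].
\]
For a suitable phase $\beta$, $1-|\chi(t)|=\E_0\{1-\cos(tu-\beta)\}$. The
first density bound therefore gives $1-|\chi(t)|\ge ca_0^{-r}$ for
$|t|\ge1$, and hence $|\chi(t)|^{n/2}\le e^{-c/\eps^2}$.

For $e^6\le|t|\le e^{4a_0^2}$, put $v_*=\max(|t|^{-1},e^{-a_0^2/4})$. The
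second mean value theorem gives
\[
 \int_{v_*}^{1/2}\{1-\cos(tv-\beta)\}\frac{dv}v
 \ge\log(1/v_*)-3\ge\frac{\log|t|}{32}.
\]
Thus $|\chi(t)|^{n/2}\le|t|^{-5}$ eventually, because
$qa_0^{-r_2}\to\infty$.

For $|t|>e^{4a_0^2}$, put $\xi=e^{a_0^2}/|t|$. The null probability outside
$[\xi,1-\xi]$ is $O(\xi^{1/2})$. On that interval, the Beta density divided
by $u'$ has supremum and total variation $O(\xi^{-1/2}e^{a_0^2})$.
Integration by parts gives $|\chi(t)|\le C\xi^{1/2}\le|t|^{-1/4}$. Again
$|\chi(t)|^{n/2}\le|t|^{-5}$.

Together these estimates yield
$\eps^{-4}\int_{|t|\ge1}|t|^3|\chi(t)|^n\,dt\le C\eps^{-4}e^{-c/\eps^2}\to0$.
Fourier inversion proves the derivative bounds. The summands are bounded by
$\eps\to0$, so the central limit theorem and dominated convergence prove the
convergence. The left side of \eqref{eq:bench} is
$\int_{z-\eps u_1(x)}^\infty f_{q-1}$ and has null mean $\alpha$, which
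gives its expansion. Lemma~\ref{lem:one}(b) now gives \eqref{eq:excess}.
\end{proof}

\subsection{An expansion with an exact linear term}

The perturbations \eqref{eq:weights} can be arbitrarily small when $\rho$ is
large. We therefore need errors proportional to their squares. For a
function $w$ with $\E_0w=0$, put $\|w\|=\sup|w|+a_0^r\E_0|w|$. Both
$\|u_1\|$ and $\|u_2\|$ are bounded. A bar denotes an average over the $q$
coordinates.

\begin{lemma}\label{lem:pert}
There are linear operators $\mathcal P,\mathcal Q$, depending only on the
design, with the following properties. Let $w_1,\ldots,w_q$ be deterministic
with null mean zero and with $\vartheta=\max_k\|w_k\|$ sufficiently small.
If $\psi_{\bm w}$ is the size-$\alpha$ test \eqref{eq:psi1} formed from
them, then, uniformly in $j$ and $x$,
\begin{equation}\label{eq:pert}
 \E_0(\psi_{\bm w}-\psi_*\mid X_j=x)
 =\eps\{\mathcal Pw_j(x)+\mathcal Q\overline w(x)+O(\vartheta^2)\}.
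\end{equation}
For $\|w\|$ bounded and $s_w=\E_0(wu)/\Var_0u$, uniformly in $x$,
\begin{equation}\label{eq:PQ}
 \mathcal Pw=\varphi_0w+o(1),\qquad
 \mathcal Qw=-\varphi_0s_wu_1+o(1).
\end{equation}
Finally, $\E_{a_0}(\mathcal Pw+\mathcal Qw)=0$ exactly.
\end{lemma}

\begin{proof}
\emph{Step 1: expand the conditional power.}
The perturbation $2\eps\sum_{k\in J_i}w_k(X_k)$ has null second moment
$O(\vartheta^2)$. Integrating out the other half shows that it changes the
rejection probability at any cutoff by $O(\vartheta)$. Since $f_q$ is
bounded below near $z$, we have $d=O(\vartheta)$.

Fix $X_j=x$ and $i$, and write
\[
 v=\eps u_1(x),\qquad S'=\eps\sum_{k\in J_i\setminus\{j\}}u_1(X_k),\qquad
 Y=2\eps\sum_{k\in J_i}w_k(X_k)-d.
\]
Integrate out the $n\ge q/4$ coordinates outside $J_i\cup\{j\}$. The $i$th
indicator in \eqref{eq:psi1}, minus $\psi_*$, has conditional mean
\[
 \E\{f_n(z-v-S')Y\}-\int_0^1(1-s)\E\{f_n'(z-v-S'-sY)Y^2\}\,ds.
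\]
Changing $x$ changes $v$ by at most $\eps$ and $Y$ by at most
$4\eps\vartheta$. The integral is therefore $O(\vartheta^2)$, and its
oscillation in $x$ is $O(\eps\vartheta^2)$. Averaging the first term over
$i$ gives
\begin{equation}\label{eq:lin}
 \{\eps w_j(x)-d\}f_{q-1}(z-v)+\eps\sum_{k\ne j}\mathcal Bw_k(x),
\end{equation}
where $\mathcal Bw(x)=\E_0\{w(X)f_{q-2}(z-v-\eps u_1(X))\}$.

\emph{Step 2: impose the size constraint.}
Put $\iota(w)=\E_0\{w(X)f_{q-1}(z-\eps u_1(X))\}$. Averaging over $x$ under
the null gives $d=\eps q\,\iota(\overline w)/f_q(z)+O(\vartheta^2)$. Define
\[
 \mathcal Pw=wf_{q-1}(z-v)-\mathcal Bw,\qquad
 \mathcal Qw=q\{\mathcal Bw-\iota(w)f_{q-1}(z-v)/f_q(z)\}.
\]
Both functions have null mean zero. Substitution in \eqref{eq:lin} leaves an
error with null mean zero and oscillation $O(\eps\vartheta^2)$. This proves
\eqref{eq:pert}.

\emph{Step 3: evaluate the operators.}
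Since $\E_0w=0$, we have $\mathcal Bw=O(\eps)$, which proves the first part
of \eqref{eq:PQ}. Next, $q\eps\E_0(wu_1)=s_w/\eps$ and
$q\eps^2\E_0|w|=O(1)$. Taylor expansion gives
\[
 q\,\partial_v\mathcal Bw=\eps^{-1}s_wf_{q-2}''(z-v)+O(1),\qquad
 q\,\iota(w)=-\eps^{-1}s_wf_{q-1}'(z)+O(1).
\]
Because $\varphi''-(\varphi')^2/\varphi=-\varphi$, it follows that
$\partial_v\mathcal Qw=\eps^{-1}\{-\varphi_0s_w+o(1)\}$. Integrating in $v$
and using the zero null mean proves the second part.

For the last assertion, fix the design and take $w_k=sw$ for every $k$. By
the Neyman--Pearson lemma, $\psi_*$ maximizes the average power at amplitude
$a_0$ among size-$\alpha$ functions of $X_1,\ldots,X_q$. Thus
$s\,\E_{a_0}(\mathcal Pw+\mathcal Qw)+O(s^2)\le0$ for both signs of $s$.
Letting $s\to0$ proves the identity.
\end{proof}

\section{Proofs for the improved tests}

\subsection{Proof of Theorem~\ref{thm:dom}}

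\emph{Step 1: choose the perturbation.}
Define
\begin{equation}\label{eq:b}
 b=\frac{\E_{a_0}\mathcal Pu_2}{\E_{a_0}\mathcal Pu_1},\qquad
 m=u_2-bu_1,\qquad M_1=\mathcal Pm,\qquad M_2=\mathcal Qm,
\end{equation}
and put $\mu_i(a)=\E_aM_i$. The choice of $b$ and the last assertion of
Lemma~\ref{lem:pert} give $\mu_1(a_0)=\mu_2(a_0)=0$ exactly. By
\eqref{eq:PQ} and Lemma~\ref{lem:one}(b), $b\to(2/3)^{r/2}$ and
$\E_{a_0}m\to0$. Hence $s_m=\E_0u\,\E_{a_0}m/\Var_0u\to0$, and uniformly
\[
 M_1=\varphi_0\{u^2-(2/3)^{r/2}u\}+o(1),\qquad M_2=o(1).
\]
If $a/a_0\to t\in(1,\infty]$, then $\mu_2(a)\to0$ and
\begin{equation}\label{eq:far}
 \mu_1(a)\to\varphi_0\{(1+2t^{-2})^{-r/2}
 -(2/3)^{r/2}(1+t^{-2})^{-r/2}\}>0.
\end{equation}
If $a/a_0\to1$, put $\varphi_1=2^{-r/2}\varphi_0$. Lemma~\ref{lem:one}(c)
gives
\begin{equation}\label{eq:near}
 a\mu_1'(a)\to\varphi_0r3^{-r/2}/6=c_*\varphi_1,\qquad a\mu_2'(a)\to0.
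\end{equation}
In this case $M_1(X)$ converges to a bounded function of $V$ with mean zero.
Since $V$ and $\zeta$ are independent, Lemma~\ref{lem:one}(d) shows that
$a^2\E_a(M_1\Delta^2)$ and $a^2\E_a\{M_1(\Delta_1-\Delta)\}$ tend to zero.
Also $\E_a(M_1\Delta_1)=a\mu_1'(a)/(N+a^2)$. Therefore
\begin{equation}\label{eq:stein}
 a^2\E_a(M_1\Delta)\to c_*\varphi_1,\qquad a^2\E_a(M_1\Delta^2)\to0.
\end{equation}

\emph{Step 2: condition on the other sums of squares.}
Let $\bm\theta=\pm a\bm e_j$ and take $\eta\le1$. Given $\bm T$ and $X_j$,
the remaining $X_k$ have their null law. Lemma~\ref{lem:pert} applies with
$\vartheta\le C\eta a_0^{-2}/\rho$ and gives
\begin{align}
 \eps^{-1}\E(\psi_1-\psi_*\mid\bm T,X_j)
 ={}&\gamma_jM_1(X_j)+\overline\gamma M_2(X_j)
 +\varphi_0(\overline\lambda-\lambda_j)u_1(X_j)\notag\\
 &+\{o(1)+O(\eta)\}\,\eta a_0^{-4}\rho^{-2}.\label{eq:cond}
\end{align}
The constant in $O(\eta)$ does not depend on $\eta$.

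Now fix $\bm T_{-j}=(T_k)_{k\ne j}$. A superscript $\circ$ denotes
evaluation at $T_j=\sigma_j^2(N+a^2)$, so $y_j=y_j^\circ+\Delta$. Put
\[
 \nu=\frac{\eta}{a_0^4(\rho^\circ)^2},\qquad
 \widetilde\gamma_j=\frac{\eta F(t_j^\circ+\Delta/\rho^\circ)}
 {a_0^2\rho^\circ}.
\]
Sorting is a contraction in Euclidean norm. Hence $\widehat y$ and $\rho$
differ from their frozen values by at most $|\Delta|/\sqrt{q-1}$. In
particular, both $\rho/\rho^\circ$ and its reciprocal are at most
$1+|\Delta|$. The first partial derivatives of $F(s/\rho)/\rho$ are
$O(\rho^{-2})$, and those of $F'(s/\rho)/\rho^2$ are $O(\rho^{-3})$,
uniformly in $s$. Consequently
\begin{align*}
 |\gamma_j-\widetilde\gamma_j|+|\overline\gamma-\overline\gamma^\circ|
 &\le C\nu a_0^2q^{-1/2}|\Delta|(1+|\Delta|)^2,\\
 |\lambda_j-\lambda_j^\circ|+|\overline\lambda-\overline\lambda^\circ|
 &\le C\nu|\Delta|(1+|\Delta|)^3.
\end{align*}
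By Lemma~\ref{lem:one}(d) and $a_0^2/q\to0$, both right sides have
expectation $o(\nu)$. Similarly,
$\E(\rho^{-2}\mid\bm T_{-j})\sim(\rho^\circ)^{-2}$. Averaging
\eqref{eq:cond} gives
\begin{align}
 \eps^{-1}\E(\psi_1-\psi_*\mid\bm T_{-j})
 ={}&\{\gamma_j^\circ\mu_1(a)+\overline\gamma^\circ\mu_2(a)\}
 +\E_a\{(\widetilde\gamma_j-\gamma_j^\circ)M_1\}\notag\\
 &+\varphi_0(\overline\lambda^\circ-\lambda_j^\circ)\E_au_1
 +\{o(1)+O(\eta)\}\nu.\label{eq:three}
\end{align}

\emph{Step 3: bound the gain uniformly.}
We show that \eqref{eq:three} is eventually at least $c\nu$ along every
sequence of designs, alternatives and values of $\bm T_{-j}$. It suffices to
consider subsequences on which $a/a_0\to t\in[1,\infty]$. Since $1<F<3$, we
have $0<\overline\gamma^\circ\le3\gamma_j^\circ$.

If $t>1$, then by \eqref{eq:far} the first term of \eqref{eq:three} is at
least a positive multiple of $a_0^2\nu$. The second is $O(a_0\nu)$, and the
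rest are $O(\nu)$. The required bound follows.

If $t=1$, the first term is
$\int_{a_0}^a(\gamma_j^\circ\mu_1'+\overline\gamma^\circ\mu_2')$, which is
eventually nonnegative by \eqref{eq:near}. Expand $F$ to second order and
use \eqref{eq:stein} and $\E_a|\Delta|^3=O(a^{-3})$. The second term becomes
$\varphi_1\lambda_j^\circ+o(\nu)$. The third is
$\varphi_1(\overline\lambda^\circ-\lambda_j^\circ)+o(\nu)$. Their sum is
$\varphi_1\overline\lambda^\circ+o(\nu)$. By the definition of $\rho$, at
least $(q-1)/2$ coordinates have $|t_k^\circ|\le\sqrt2$. Thus
$\overline\lambda^\circ\ge c_*F'(\sqrt2)\nu/3$. A sufficiently small fixed
$\eta$ makes the $O(\eta)\nu$ error less than half of this gain.

Taking expectations over $\bm T_{-j}$ proves \eqref{eq:dom}. \qed

\subsection{The cost of screening}

Put $\tau'=\min(\tau,1)$ and
$\beta_{jk}(x)=\E_0(\psi^{(k)}-\psi_*\mid X_j=x)$.

\begin{lemma}\label{lem:screen}
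Assume \eqref{eq:range} and let $p_0$ be sufficiently small. Then
\[
 -Cp_0\tau'\le\beta_{kk}(x)\le0\quad(x\le x_0),\qquad
 \beta_{kk}(x)\ge c\tau'\quad(x>x_0),
\]
and $|\beta_{jk}|\le C\eps p_0\tau'(\tau'+\eps)$ for $j\ne k$.
\end{lemma}

\begin{proof}
Adding $\tau\ind(X_k>x_0)$ increases the null rejection probability at any
cutoff by at most $Cp_0\tau'$. Hence $0\le d'\le Cp_0\tau'\le\tau'/2$. The
bounds on $\beta_{kk}$ follow from the upper and lower bounds on $f_{q-1}$.

Write $B=\ind(X_k>x_0)$ and $U=\eps u_1(X_k)$. For $j\ne k$, the derivative
of $\beta_{jk}$ with respect to $v=\eps u_1(x)$ is
\begin{equation}\label{eq:deriv}
 \E_0\{f_{q-2}(z+d'-\tau B-U-v)-f_{q-2}(z-U-v)\}.
\end{equation}
For $\tau=\infty$, this is $O(d'+p_0)=O(p_0)$. For $\tau\le1$, expansion of
the size equation gives
\[
 0=f_{q-1}(z)(\tau p_0-d')+O\{p_0\tau(\tau+\eps)\}.
\]
The same expansion shows that \eqref{eq:deriv} equals
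$f_{q-2}'(z)(d'-\tau p_0)+O\{p_0\tau(\tau+\eps)\}$. In both cases it is
$O\{p_0\tau'(\tau'+\eps)\}$. The conclusion follows because $\beta_{jk}$ has
null mean zero and $v$ ranges over an interval of length at most $\eps$.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:front}}
\label{app:lower}

Here limits refer to the sequence in the theorem, and constants may depend
on $\kappa$. Note that $H=a_0^r(a_0^{-4}+\ell)$. Condition \eqref{eq:range}
gives
\begin{equation}\label{eq:epsH}
 \eps\le C\min\{1,\sqrt H\}.
\end{equation}

\emph{Step 1: verify the constraint at every covariance.}
Let $j$ be active. By \eqref{eq:cosh}, the conditional density of $X_j$
given $\bm T$, relative to its null law, is increasing. The function
$\beta_{jj}$ has null mean zero and changes sign once, from negative to
positive. Thus $\E(\psi_2-\psi_*\mid\bm T)\ge0$ on $\{\widehat k=j\}$. On
$\{\widehat k\ne j\}$, Lemma~\ref{lem:screen} bounds the conditional loss by
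$CD\rho^{-2}\eps p_0\tau'(\tau'+\eps)$. With Theorem~\ref{thm:dom}, this
gives
\[
 \pi_\psi-\pi_*\ge\eps\,\E(\rho^{-2})
 \{c\,\omega a_0^{-4}-CDp_0\tau'(\tau'+\eps)\}.
\]
Since $\rho\ge1$ and $\pi_*-\alpha\ge c\eps$, there is $c_1>0$ such that
\begin{equation}\label{eq:budget}
 Dp_0\tau'(\tau'+\eps)\le c_1\omega Ha_0^{-r}
\end{equation}
implies $\psi\in\mathcal D_\ell$. For $\ell=0$, it implies strict dominance.

\emph{Step 2: identify the active coordinate on $\mathcal C_\kappa$.}
We have $\sqrt{T_j}\ge\sigma_j|a+\zeta|$. The bound
$\Pr(\chi_N>\sqrt N+t)\le e^{-t^2/2}$ gives
$\max_{k\ne j}\sqrt{T_k}/\sigma_k\le\sqrt{2\log q}+O_p(1)$. Hence
$\widehat k=j$ with probability tending to one. On that event $\rho$ depends
only on null coordinates. By the law of large numbers,
\[
 \mathcal E=\{\widehat k=j,\ \rho^2\le D_\kappa\},\qquad
 D_\kappa=2+2(\log\kappa)^2+2\E(\log\chi_N^2)^2,
\]
has probability tending to one, uniformly on
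$\Theta_{a_0}\times\mathcal C_\kappa$.

\emph{Step 3: choose the parameters.}
For general $H$, take
\[
 x_0=1-a_0^{-2},\qquad \tau=c_2\min\{1,\sqrt H\},\qquad
 D=D_\kappa,\qquad\omega=1/2.
\]
Then $p_0\le Ca_0^{-r}$, and \eqref{eq:epsH} gives \eqref{eq:budget} for a
small constant $c_2$. Also $\Pr(X_j>x_0)\ge\Pr(V<1)-o(1)$, uniformly in
$a\ge a_0$. Step 1 and Lemma~\ref{lem:screen} yield
\[
 \pi_{\psi_2}-\pi_*\ge c\tau\Pr(\mathcal E,X_j>x_0)-Cp_0\tau\ge c'\tau.
\]
As $\pi_{\psi_1}\ge\pi_*\ge\alpha$, this proves the lower bound in
\eqref{eq:front}.

If $H\to\infty$, put $L=\log H$ and take
\[
 x_0=1-La_0^{-2},\qquad\tau=\infty,\qquad D=L,\qquad\omega=1/L.
\]
Since $H\le2a_0^r$, we have $x_0\to1$ and $p_0\le CL^{r/2}a_0^{-r}\to0$.
Condition \eqref{eq:budget} follows from $L^{r/2+2}=o(H)$. Eventually
$\psi_2=1$ on $\mathcal E\cap\{X_j>x_0\}$. This event has probability
tending to one uniformly, because $a_0^2(1-X_j)=O_p(1)$. Hence
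$\Gamma_\ell\to1$. These parameters do not depend on $\kappa$, which also
proves part 1 of Corollary~\ref{cor:six}. \qed

\section{Proofs for the upper bounds}

\subsection{A variance mixture that hides the signal}

We choose the active coordinate's variance so that its total sum of squares
looks like a null one. Matching nuisance distributions in this way goes back
to \citet{lehmann1948}. The point needed here is the order of the remaining
error.

\begin{lemma}\label{lem:hide}
Let $\xi$ have the $\chi_N^2$ law conditioned on $\xi\le a_0$. Give one
coordinate amplitude $a_0$, a uniform sign, and variance
$\sigma^2=\xi/(N+a_0^2)$. Its LR against the null with variance one is a
function $\mathcal L(X,T)$. Under that null, for large $a_0$,
\[
 \E\{\mathcal L(X,T)-G(X)\}^2\le Ca_0^{r-4}.
\]
\end{lemma}

\begin{proof}
After averaging over the sign, the Gaussian density ratio depends only on
$(W^2,T)$. Under the alternative, $T=s\xi$, where $s=R/(N+a_0^2)$ and $\xi$
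is independent of $(X,R)$. The density of $s\xi$ relative to $\chi_N^2$, at
fixed $s$, is
\[
 g_s(t)=\frac{s^{-N/2}e^{t(1-1/s)/2}\,\ind(t\le a_0s)}{\Pr(\chi_N^2\le a_0)}.
\]
Thus $\mathcal L(x,t)=G(x)\E_{a_0}\{g_s(t)\mid X=x\}$. Let $|\cdot|_2$ be the
norm of $L^2(\chi_N^2)$. Since $G\le G(1)\le Ca_0^r$, it suffices to prove
\begin{equation}\label{eq:hide}
 \E_{a_0}\bigl|\E_{a_0}(g_s\mid X)-1\bigr|_2^2\le Ca_0^{-4}.
\end{equation}

For $1/2\le s\le3/2$, the function $s^{-N/2}e^{t(1-1/s)/2}$ and its first
two $s$ derivatives are bounded by $C(1+t^2)e^{t/6}$. This bound belongs to
$L^2(\chi_N^2)$. With $\dot g(t)=(t-N)/2$, Taylor expansion therefore gives,
for every $s>0$,
\[
 |g_s-1-(s-1)\dot g|_2
 \le C(s-1)^2+Ce^{-ca_0}+|g_s|_2\,\ind(|s-1|>1/2).
\]
We bound the conditional means of these terms and of $s-1$.

For $M(X)=\E_{a_0}(s-1\mid X)$, Lemma~\ref{lem:one}(c) gives
\[
 \E_{a_0}M^2=\frac{\E_{a_0}(M\Omega)}{N+a_0^2}
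 \le Ca_0^{-2}(\E_{a_0}M^2)^{1/2}.
\]
Hence $\E_{a_0}M^2\le Ca_0^{-4}$. Lemma~\ref{lem:one}(d) gives
$\E_{a_0}(s-1)^4\le Ca_0^{-4}$.

The event $|s-1|>1/2$ has probability at most $e^{-ca_0^2}$. For $s>3/2$, we
have $|g_s|_2^2\le Ce^{a_0s}$, while $\E_{a_0}e^{2a_0s}\le e^{Ca_0}$.
Cauchy--Schwarz makes this contribution exponentially small. For $s<1/2$,
direct integration gives $|g_s|_2\le Cs^{-N/4}$. Given $X$, the variable $R$
is a mixture of $\chi^2_{N+2K}$ laws, so $\E_{a_0}(R^{-3N/8}\mid X)\le C$.
Conditional H\"older and Jensen inequalities give
\[
 \E_{a_0}\bigl[\E_{a_0}\{s^{-N/4}\ind(s<1/2)\mid X\}^2\bigr]
 \le Ca_0^N\Pr(s<1/2)^{2/3},
\]
which is also exponentially small. This proves \eqref{eq:hide}.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:front}}

The class $\mathcal D_\ell$ is preserved by positive coordinate scaling. It
therefore suffices to bound the minimum power of an arbitrary
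$\psi\in\mathcal D_\ell$ at $\bm\Sigma=\bm I_q$. Put $h=\psi-\psi_*$. Let
$P$ be the null law with $\sigma_1=a_0$ and $\sigma_j=1$ for $j\ge2$.

\emph{Step 1: show that $\psi$ is close to $\psi_*$ under $P$.}
Choose $j$ uniformly from $\{2,\ldots,q\}$ and give that coordinate the law
in Lemma~\ref{lem:hide}. Leave all others as under $P$. This is a mixture of
alternatives in $\Theta_{a_0}$, so \eqref{eq:class} and \eqref{eq:excess}
give
\begin{equation}\label{eq:mix}
 \E_P\Bigl\{\frac h{q-1}\sum_{j\ge2}\mathcal L(X_j,T_j)\Bigr\}\ge-C\ell\eps.
\end{equation}
Define independent centered variables
\[
 \Xi_1=-\eps u_1(X_1),\qquad
 \Xi_j=\eps\{\mathcal L(X_j,T_j)-G(X_j)\}/G(1)\quad(j\ge2),
\]
and let $\Xi$ be their sum. Lemma~\ref{lem:hide} gives
$\sum_j\E_P\Xi_j^2\le q^{-1}+Ca_0^{-4}\le C'a_0^{-4}$. Multiply
\eqref{eq:mix} by $n_q=\eps(q-1)/G(1)\asymp1/\eps$ to obtain
$\E_P\{h(n_q+S+\Xi)\}\ge-C\ell$. Now $\E_Ph\le0$, $n_q+z>0$ and
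$h(S-z)=-|h|\,|S-z|$. It follows that
\[
 I:=\E_P\{|h|\,|S-z|\}\le\E_P\{|h|\,|\Xi|\}+C\ell.
\]
Let $\Xi^{(i)}=\sum_{j\in J_i}\Xi_j$. Since $|h|\le1$,
\[
 |h|\,|\Xi^{(i)}|\le\tfrac14|h|\,|S-z|
 +|\Xi^{(i)}|\,\ind\{|S-z|\le4|\Xi^{(i)}|\}.
\]
Given the data in $J_i$, the density of $S$ is bounded by
Lemma~\ref{lem:density}. The last term thus has expectation at most
$C\E_P(\Xi^{(i)})^2$. Summing over $i$ and rearranging gives
$I\le C(a_0^{-4}+\ell)$.

Let $\mathcal F_1$ be generated by the first coordinate, and put
$\widetilde h=\E_P(|h|\mid\mathcal F_1)$. The conditional density of $S$
given $\mathcal F_1$ is also bounded. For every $t>0$,
\[
 \E_P(|h|\,|S-z|\mid\mathcal F_1)\ge t(\widetilde h-Ct).
\]
Optimizing over $t$ yields
\begin{equation}\label{eq:L2}
 \E_P\widetilde h^{\,2}\le CI\le C'Ha_0^{-r}.
\end{equation}

\emph{Step 2: transfer the bound to equal variances.}
Let $Q$ be the mixture with $\bm\Sigma=\bm I_q$, $\bm\theta=a\bm e_1$ and
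$a$ uniform on $[a_0,2a_0]$. The laws $P$ and $Q$ differ only in the first
coordinate. In an orthonormal basis, its data consist of $W_1$ and a
residual vector $\bm\xi\in\mathbb R^r$. The density $f_Q$ of $W_1$ under $Q$
is at most $1/a_0$ everywhere and at least $1/(3a_0)$ on $[a_0,2a_0]$. We
have
\begin{equation}\label{eq:QP}
 \frac{dQ}{dP}=\sqrt{2\pi}\,a_0f_Q(W_1)\,e^{W_1^2/(2a_0^2)}\;
 a_0^r\,e^{-(1-a_0^{-2})|\bm\xi|^2/2}.
\end{equation}
Thus $\E_P(dQ/dP)^2=\E_Q(dQ/dP)\le Ca_0^r$. Cauchy--Schwarz,
\eqref{eq:L2} and \eqref{eq:epsH} give
\[
 \E_Q\psi\le\E_Q\psi_*+\E_Q\widetilde h\le\alpha+C\sqrt H.
\]
This proves the upper bound in \eqref{eq:front}.

\emph{Step 3: exclude power tending to one when $H$ is bounded.}
Suppose $H\le H_0$ along a subsequence, and put
$\mathcal A=\{\widetilde h>(1-\alpha)/2\}$. By \eqref{eq:L2},
$P(\mathcal A)\le C_1H_0a_0^{-r}$. For fixed $B$ and large $a_0$, the event
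\[
 \mathcal G=\{a_0\le W_1\le2a_0,\ |\bm\xi|\le B\}
\]
has $P$-probability at least $cB^ra_0^{-r}$. Choose $B$ with
$cB^r\ge2C_1H_0$. On $\mathcal G$, \eqref{eq:QP} is at least
$c'a_0^re^{-B^2/2}$. Hence
\[
 Q(\mathcal A^c)\ge Q(\mathcal G\setminus\mathcal A)
 \ge c'C_1H_0e^{-B^2/2}>0.
\]
On $\mathcal A^c$, \eqref{eq:bench} gives
$\E_Q(\psi\mid\mathcal F_1)\le\alpha+C\eps+(1-\alpha)/2\le1-(1-\alpha)/4$,
provided $c_0$ is small. Therefore $\E_Q\psi$ is bounded away from one,
uniformly over $\psi\in\mathcal D_\ell$.

This completes the proof of Theorem~\ref{thm:front}. Parts 2 and 3 of
Corollary~\ref{cor:six} follow by setting $\ell=0$. \qed

\subsection{Proof of Proposition~\ref{prop:max}}

For $y\ne0$, put $\Upsilon_{j,y}=2yW_j-T_j-y^2x_*$. On the acceptance region
of $\psi_{\max}$, we have $T_j\ge W_j^2/x_*$, so
$\Upsilon_{j,y}\le-(W_j-yx_*)^2/x_*\le0$. At a point with $X_j>x_*$, we have
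$\Upsilon_{j,y}>0$ for $y=W_j/x_*$, and hence for some nonzero rational $y$.

Suppose the competitor $\psi$ is less than one on a subset of the rejection
region of positive measure. Then, for some $j$ and $y\ne0$, both $\psi<1$
and $\Upsilon_{j,y}>0$ hold on a set of positive measure. Take $\E W_j=y$
and $\sigma_j=\sigma$, with the other coordinates standard normal. This
alternative belongs to $\Theta_{a_0}$ for small $\sigma$. Up to a common
factor, the two type II errors are
\[
 \int(1-\psi)e^{\Upsilon_{j,y}/(2\sigma^2)}\,d\mu
 \quad\text{and}\quad
 \int(1-\psi_{\max})e^{\Upsilon_{j,y}/(2\sigma^2)}\,d\mu,
\]
where $\mu$ is Lebesgue measure in coordinate $j$ and Gaussian measure in
the others. As $\sigma\downarrow0$, the first integral diverges and the
second stays bounded. This contradicts the power assumption. Thus $\psi=1$
almost everywhere on the rejection region, and the level constraint forces
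$\psi=0$ almost everywhere outside it. \qed

\end{document}
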